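\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Stability Criterion with Optimal Leading Constant for Networked Control Systems with Bounded Packet Delays and Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear single-input single-output loop is closed over a network in which packet delays vary by at most $N$ samples and at most $p$ packets in a row are lost. Small gain criteria of the form $\alpha\|M\|_\infty+\beta\|(1-z^{-1})M\|_\infty<1$ are studied, where $M$ is a nominal closed loop transfer function. The least $\alpha$ for which some $\beta$ makes the criterion valid for all loops is determined for every stable nominal channel model with unit dc-gain. Its minimum is $(2N+p)/4$ with packet numbering and $(3N+p)/4$ without, and it is attained with an explicit $\beta$. For unnumbered packets without losses and $\beta=0$, the constant $(7N+1)/8$ is proved sufficient for a suitable channel model, while no model admits a constant below $(14N+1)/18$. The sufficient constant is smaller than every value tabulated by Steinberger and Horn for $N\ge2$. Their criterion for unnumbered packets is shown to accept an unstable loop when $N=3$.
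\end{abstract}

\section{Introduction}

How much delay variation a feedback loop tolerates is a basic question for networked control systems (NCS). Linear matrix inequalities answer it for a given state space model, see, e.g., \cite{Cloosterman}, but their size grows with the delay range. Criteria based on the small gain theorem (SGT) only need a frequency response \cite{KaoLincoln}. They can be refined by integral quadratic constraints \cite{Kao2012}.

The quality of an SGT criterion depends on the nominal model of the delay. The two-term approximation of \cite{Gu,LiGao} averages the shortest and the longest delay and gives a constant equal to half the delay range. The same centering appears in the recent work \cite{Talitckii}. These results allow the delay to stay at its maximum forever. A hold mechanism instead produces a sawtooth, and this is exploited for sampled-data loops in \cite{Mirkin,Cantoni,Wildhagen}. In particular, \cite{Wildhagen} gives the exact gain of the discrete-time sampling error. Averaging methods \cite{Michiels,Katz} treat rapidly varying periodic delays.

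If packets carry no numbers, an old packet can replace a newer one and then be held. For a delay variation of $N$ samples, the age of the data then ranges from $0$ to $2N$, so that the two-term approximation gives the constant $N$. Steinberger and Horn adapted the SGT to packetized transmissions in \cite{SHlcss,SHsmith}. In \cite{SH}, the work closest to this paper, they optimize a constant nominal delay. They obtain $\lceil N/2\rceil$ for numbered packets, and a table of constants between $0.904N$ and $N$ for unnumbered packets with $N\le50$. The table is computed from rectangular test inputs, which bound the gain from below. It therefore does not settle which constants guarantee stability. This paper contributes the following:
\begin{enumerate}
\item[(a)] For networks without losses, the constants $N/2$ (numbered packets) and $(7N+1)/8$ (unnumbered packets) are proved for all $N$. To this end, the nominal delay is replaced by a weighted mean of delays.
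\item[(b)] With a second term that measures the high frequency content of the loop, the leading constant for unnumbered packets drops to $3N/4$. This criterion extends to bounded bursts of packet losses under both protocols.
\item[(c)] Unstable loops are constructed which show that the leading constants in (b) are optimal among all stable nominal channel models with unit dc-gain. A second construction gives a lower bound for criteria without the second term, and a counterexample to \cite[Theorem~2(b)]{SH}.
\end{enumerate}

\emph{Notation:} Sequences are indexed by the integers, and loop signals vanish for $k<0$. The truncated norm is $\|x\|_T=(\sum_{k\le T}x_k^2)^{1/2}$. A transfer function is called stable if it is real rational and proper with all poles in the open unit disc; $\|\cdot\|_\infty$ is its peak magnitude on the unit circle. We write $\nabla=1-z^{-1}$, $x^+=\max\{x,0\}$, $x^-=\max\{-x,0\}$ and, if $2L$ is a nonnegative integer,
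\[
D_L(z)=\tfrac12\big(z^{-\lfloor L\rfloor}+z^{-\lceil L\rceil}\big).
\]

\section{Problem Statement}

The loop is that of \cite{SH}. A plant $P(z)$, which may contain a constant delay, and a controller $R(z)$ are connected by
\begin{equation}\label{eq:loop}
y=P(u+\delta_1),\qquad u=R(\delta_2-c).
\end{equation}
Here $\delta_1,\delta_2$ are external inputs and $c$ is the output of the receiver. Both transfer functions are scalar, real rational and proper, and $RP$ is strictly proper.

\begin{assumption}[Network]\label{as:net}
Each sample of $y$ travels in its own packet. A packet is either lost or delivered after an integer delay in $[\underline\tau_N,\bar\tau_N]$, where $0\le\underline\tau_N<\bar\tau_N$ are integers. At most $p\ge0$ consecutive packets are lost.
\end{assumption}

The setting of \cite{SH} is $p=0$. Let $N=\bar\tau_N-\underline\tau_N$ and $a_k=y_{k-\underline\tau_N}$. The packets are indexed so that packet $j$ carries $a_j$ and, unless lost, arrives in $[j,j+N]$. The receiver holds its output until it accepts another packet. The protocol names follow \cite{SH}.

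Protocol $\mathcal P_1$: Packets are numbered, and the receiver uses the newest packet delivered so far.

Protocol $\mathcal P_3$: Packets are not numbered. Whenever packets arrive, the receiver accepts an arbitrary one of them.

Write $c_k=a_{k-d_k}$, where $d_k$ is the age of the packet in use, and define
\begin{equation}\label{eq:q}
q=\begin{cases}p&\text{for }\mathcal P_1,\\ N+p&\text{for }\mathcal P_3,\end{cases}
\quad n=q+1,\quad L=N+\frac q2 .
\end{equation}
Both protocols satisfy
\begin{equation}\label{eq:age}
0\le d_k\le N+q,\qquad d_k>N\ \Rightarrow\ d_{k-1}=d_k-1 .
\end{equation}
Indeed, one of the packets $k-N-p,\dots,k-N$ arrives in $[k-N-p,k]$. This gives the bound for $\mathcal P_1$. Under $\mathcal P_3$, it shows that a packet of age at most $N$ was accepted at most $N+p$ steps ago. The implication holds because a packet older than $N$ cannot have just arrived.

Two admissible patterns will be needed. The \emph{zero pattern} is $d_k\equiv0$. The \emph{sawtooth pattern} is
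\begin{equation}\label{eq:saw}
d_k=N+\big((k-N)\bmod n\big)
\end{equation}
and has mean age $L$. Under $\mathcal P_1$, it occurs if every packet $s$ with $s$ divisible by $n$ arrives at $s+N$ and all others are lost. Under $\mathcal P_3$, it occurs if, for each such $s$, the packets $s,\dots,s+N$ arrive together at $s+N$, the oldest is accepted, and the next $p$ packets are lost.

The aim is to find frequency domain conditions for stability under all admissible patterns, and to determine how small their constants can be.

\section{Stability Criterion}

The network is split into a time-invariant part and an error. A \emph{channel model} is a stable $H(z)$ with $H(1)=1$. Its mean delay is $m=-H'(1)$. The \emph{nominal loop} is \eqref{eq:loop} with $c=Ha$. Let
\[
w=c-Ha,\qquad v=\nabla a,\qquad G=RPz^{-\underline\tau_N}.
\]
The transfer function from $w$ to $v$ is
\begin{equation}\label{eq:M}
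M(z)=-\frac{G(z)}{1+G(z)H(z)}\,\frac{z-1}{z}.
\end{equation}
For a pure delay $H=z^{-\tau_A}$, it has the same magnitude as the function $M$ in \cite{SH}. The criteria studied here read
\begin{equation}\label{eq:crit}
\alpha\|M\|_\infty+\beta\|\nabla M\|_\infty<1,\qquad\alpha,\beta\ge0 .
\end{equation}
Those of \cite{SH} have $\beta=0$.

\begin{definition}[Finite gain $\ell_2$ stability]
The networked loop is finite gain $\ell_2$ stable if there is a constant $\gamma$ with
\[
\|u\|_T+\|y\|_T\le\gamma\big(\|\delta_1\|_T+\|\delta_2\|_T\big)
\]
for all $T$, all inputs and all admissible patterns.
\end{definition}

\begin{definition}[Valid criterion]
For a given network and protocol, the triple $(H,\alpha,\beta)$ is valid if the networked loop is finite gain $\ell_2$ stable for every pair $(P,R)$ whose nominal loop is internally stable and satisfies \eqref{eq:crit}.
\end{definition}

The following variant of the SGT allows parts of the error to be charged to $\nabla M$ instead of $M$.

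\begin{theorem}[SGT with two norms]\label{th:sgt}
Let $\alpha>0$ and $\kappa_1,\kappa_2,\kappa_3\ge0$. Suppose that for every admissible pattern, every $a$ and every $T$ one can write $w=w^0+w^1+\nabla g$ on $k\le T$ with
\begin{align*}
\|w^0\|_T&\le\alpha\|v\|_T,&\|g\|_T&\le\kappa_1\|v\|_T,\\
\|w^1\|_T&\le\kappa_2\|\nabla v\|_T,&\|w\|_T&\le\kappa_3\|v\|_T .
\end{align*}
Then $(H,\alpha,\beta)$ is valid for all $\beta\ge\kappa_1+\kappa_2\kappa_3/\alpha$.
\end{theorem}

\begin{IEEEproof}
Put $\mu_0=\|M\|_\infty$ and $\mu_1=\|\nabla M\|_\infty$. By nominal stability, $v=Mw+f$, where $f$ depends on $\delta_1,\delta_2$ with finite gain. Causality gives
\begin{align*}
\|\nabla v\|_T&\le\mu_1\kappa_3\|v\|_T+2\|f\|_T,\\
\|v\|_T&\le(\alpha\mu_0+\kappa_1\mu_1)\|v\|_T+\mu_0\kappa_2\|\nabla v\|_T+\|f\|_T .
\end{align*}
Condition \eqref{eq:crit} implies $\mu_0<1/\alpha$, and so
\[
(1-\alpha\mu_0-\beta\mu_1)\|v\|_T\le(1+2\kappa_2/\alpha)\|f\|_T .
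\]
Hence $v$ and $w$ have finite gain. Nominal stability carries this over to $u$ and $y$.
\end{IEEEproof}

\begin{theorem}[Stability criterion]\label{th:main}
Let Assumption~\ref{as:net} hold, and choose $H$, $\alpha$ and $\beta$ in one of the following ways.
\begin{enumerate}
\item[(a)] Protocol $\mathcal P_1$, $p=0$: $H=\sum_{i=0}^Nh_iz^{-i}$ is any channel model with $h_i\ge0$ and mean delay $N/2$, and
\begin{equation}
\alpha=\frac N2,\qquad\beta=0 .
\end{equation}
\item[(b)] Protocol $\mathcal P_3$, $p=0$:
\begin{gather}
H=\frac{5N-1}{12N}+\frac{7N+1}{12N}\,D_{3N/2},\label{eq:Hb}\\
\alpha=\frac{7N+1}{8},\qquad\beta=0 .
\end{gather}
\item[(c)] Either protocol, any $p\ge0$, with $q$ and $L$ from \eqref{eq:q}:
\begin{equation}
H=\frac{1+D_L}{2},\quad\alpha=\frac L2,\quad\beta=\frac{(q+2)^2}{4}.
\end{equation}
\end{enumerate}
If the nominal loop is internally stable and \eqref{eq:crit} holds, then the networked loop is finite gain $\ell_2$ stable.
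\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{theorem}[Optimality]\label{th:conv}
Let Assumption~\ref{as:net} hold, fix either protocol, and let $H$ be any channel model, with mean delay $m$.
\begin{enumerate}
\item[(a)] There is a $\beta$ for which $(H,\alpha,\beta)$ is valid if and only if
\begin{equation}\label{eq:iff}
\alpha\ge\max\{m,\,L-m\}.
\end{equation}
The least leading constant over all $H$ is therefore $L/2$. It equals $(2N+p)/4$ for $\mathcal P_1$ and $(3N+p)/4$ for $\mathcal P_3$.
\item[(b)] If $(H,\alpha,0)$ is valid, then
\begin{equation}\label{eq:low}
\alpha\ge\frac L2+\frac{q(q+2)}{24L}.
\end{equation}
For $\mathcal P_3$ and $p=0$, this reads $\alpha\ge(14N+1)/18$.
\item[(c)] For $\mathcal P_3$, $p=0$ and $N=3$, the triple $(z^{-2},\alpha,0)$ is not valid if $\alpha<\sqrt{190/23}=2.874\ldots$
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
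See Appendix~\ref{app:conv}.
\end{IEEEproof}

\begin{remark}
Table~I of \cite{SH} lists $\tau_A=2$ and $\alpha=2.7839$ for $N=3$. By Theorem~\ref{th:conv}(c), that criterion accepts an unstable loop. The constant $(7N+1)/8$ equals the tabulated value for $N=1$ and is smaller for $2\le N\le50$. For $N\le4$ this can be read from Table~\ref{tab:const}. For $N\ge5$ it follows from $(7N+1)/8<0.904N$.
\end{remark}

\begin{table}[!t]\centering
\caption{Constants $\alpha$ for protocol $\mathcal P_3$ without losses.}
\label{tab:const}
\begin{tabular}{r|ccc|c}
\hline
&\multicolumn{3}{c|}{$\beta=0$}&$\beta>0$\\
$N$&\cite{SH}&Thm.~\ref{th:main}(b)&bound \eqref{eq:low}&Thm.~\ref{th:main}(c)\\
\hline
1&1.000&1.000&0.833&0.75\\
2&2.000&1.875&1.611&1.50\\
3&2.784&2.750&2.389&2.25\\
4&3.688&3.625&3.167&3.00\\
10&9.092&8.875&7.833&7.50\\
50&45.233&43.875&38.944&37.50\\
\hline
\end{tabular}
\end{table}

\begin{remark}
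Theorem~\ref{th:main}(a) includes the two-term model of \cite{LiGao}. It also accepts every loop that passes the test of \cite{SH} with the centered delay $\lfloor N/2\rfloor$ or $\lceil N/2\rceil$ and the constant $\lceil N/2\rceil$. This is immediate for even $N$. For odd $N$, the model $D_{N/2}$ differs from either delay by $\pm\frac12z^{-(N-1)/2}\nabla$. If the delay gives $\|M\|_\infty=\mu<2/(N+1)$, then by the SGT the model $D_{N/2}$ gives a stable nominal loop with $\|M\|_\infty\le\mu/(1-\mu/2)<2/N$.
\end{remark}

\begin{remark}
For a fixed controller, $M$ depends on $H$. A smaller constant thus need not give a weaker condition for every single loop. For Smith predictors with stable plants, $|M|$ does not depend on $H$ and the constants can be compared directly, as in the next section. Likewise, Theorem~\ref{th:conv} concerns the class of all loops. It does not say that \eqref{eq:crit} is necessary for each of them.
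\end{remark}

\section{Numerical Example}

Let $P=\hat Pz^{-\hat d}$ be stable, and let $C$ stabilize $\hat P$. The Smith predictor that contains the channel model is
\[
R=\frac{C}{1+C\hat P\,(1-z^{-\hat d-\underline\tau_N}H)} .
\]
It gives $|M|=|\nabla\hat T|$ with $\hat T=C\hat P/(1+C\hat P)$. Consider the lightly damped loop
\[
\hat T(z)=\frac{bz}{z^2-1.998975\,z+0.999},\qquad b=2.5\cdot10^{-5}.
\]
With $x=|\nabla|^2$, one finds on the unit circle
\[
|M|^2=\frac{b^2x}{b^2-4.8975\cdot10^{-5}x+0.999\,x^2}.
\]
Maximizing $|M|^2$ and $x|M|^2$ yields $\|M\|_\infty\approx0.0250001$ and $\|\nabla M\|_\infty\approx1.2566\cdot10^{-4}$. Table~\ref{tab:ex} shows the largest $N$ accepted by each criterion for $\mathcal P_3$ and $p=0$. The first three rows depend on $\|M\|_\infty$ only. The last row benefits from the small ratio $\|\nabla M\|_\infty/\|M\|_\infty$. Whenever this ratio exceeds $(N+1)/(2(N+2)^2)$, Theorem~\ref{th:main}(b) is the better test for such a predictor.

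\begin{table}[!t]\centering
\caption{Example: largest accepted delay variation.}
\label{tab:ex}
\begin{tabular}{lc}
\hline
criterion&$N$\\
\hline
two-term model \cite{LiGao} for ages in $[0,2N]$&39\\
tabulated constants of \cite{SH}&44\\
Theorem~\ref{th:main}(b)&45\\
Theorem~\ref{th:main}(c)&48\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

In criteria of the form \eqref{eq:crit}, the best leading constant is half the mean age of the sawtooth pattern. This holds for both protocols and for any bound on consecutive losses. Whenever $q>0$, this constant cannot be reached with $\beta=0$. For unnumbered packets without losses and $\beta=0$, the best constant lies between $(14N+1)/18$ and $(7N+1)/8$. Its exact value is left open, as is the least $\beta$ in Theorem~\ref{th:main}(c).

\appendices
\section{Proof of Theorem~\ref{th:main}}\label{app:main}

The hypotheses of Theorem~\ref{th:sgt} are verified. In cases (a) and (b) it suffices to show $\|w\|_T\le\alpha\|v\|_T$ and to take $w^1=g=0$.

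Fix a pattern and a horizon $T$. Let $a(t)$ be the piecewise linear interpolant of $a$. Then $\dot a=v_j$ on $(j-1,j)$ and $(D_La)_k=a(k-L)$. We use
\begin{equation}\label{eq:E}
E_k=\int_{k-L}^k\dot a^2\,dt,\qquad\sum_{k\le T}E_k\le L\|v\|_T^2 .
\end{equation}
Let $H=1-\theta+\theta D_L$ with $\frac12\le\theta\le1$. If $d_k\le L$, then
\[
w_k=\theta\int_{k-L}^{k-d_k}\dot a\,dt-(1-\theta)\int_{k-d_k}^k\dot a\,dt ,
\]
and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:point}
w_k^2\le\theta^2LE_k\qquad\text{if }d_k\le L .
\end{equation}
For $\theta=\frac12$, this is the usual two-term estimate. The difficulty lies in the ages above $L$.

A \emph{run} is a maximal string of consecutive instants $k\le T$ with ages $N,N+1,\dots,N+\ell$, where $0\le\ell\le q$. The same packet is used throughout a run. By \eqref{eq:age}, the runs partition the instants $k\le T$ with $d_k\ge N$.

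\subsection{Protocol $\mathcal P_1$ without Losses}

We have $w_k=\sum_{l=0}^{N-1}\big(\sum_{i>l}h_i-\mathbf 1_{l<d_k}\big)v_{k-l}$. For $d\in\{0,\dots,N\}$,
\begin{equation}\label{eq:rowsum}
\sum_{l=0}^{N-1}\Big|\sum_{i>l}h_i-\mathbf 1_{l<d}\Big|=\sum_ih_i|i-d|\le\frac N2,
\end{equation}
because the middle expression is convex in $d$ and equals $N/2$ at both ends. This bounds the absolute row sums of the map $v\mapsto w$.

In column $j$, the condition $l<d_{j+l}$ says that the packet in use at time $j+l$ has an index below $j$. Under $\mathcal P_1$ this index never decreases, so the condition holds on an initial segment of $\{0,\dots,N-1\}$. Thus \eqref{eq:rowsum} also bounds the absolute column sums. The Schur test and causality give $\|w\|_T\le\frac N2\|v\|_T$.

\subsection{Protocol $\mathcal P_3$ without Losses}

Here $q=N$, $L=3N/2$ and
\[
\theta=\frac{7N+1}{12N},\qquad\rho=\frac{1-\theta}{\theta}=\frac{5N-1}{7N+1}\in\Big[\frac12,\frac57\Big).
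\]
Since $\theta L=(7N+1)/8$, it is enough by \eqref{eq:E} and \eqref{eq:point} to prove, for each run,
\begin{equation}\label{eq:run}
\sum_{k\in\text{run}}w_k^2\le\theta^2L\sum_{k\in\text{run}}E_k .
\end{equation}

\subsubsection{Reduction}
Shift time and add a constant to $a$, so that the run uses packet $0$ and $a_0=0$. Its instants are $N+i$ with $0\le i\le\ell\le N$. For $0\le i\le N$ and $1\le j\le N$, let
\begin{gather*}
x_i=i-\tfrac N2,\qquad\chi_{ij}=\min\{1,(x_i-j+1)^+\},\\
Z_i=\rho a_N+a(x_i^+)=\sum_{j=1}^N(\rho+\chi_{ij})v_j,\\
b_i=L-\rho^2i-x_i^->0 .
\end{gather*}
Then
\[
-\frac{w_{N+i}}{\theta}=Z_i+\rho\int_N^{N+i}\dot a\,dt-\int_{-x_i^-}^0\dot a\,dt .
\]
As $b_i+\rho^2i+x_i^-=L$, the Cauchy--Schwarz inequality yields
\begin{align*}
\frac{w_{N+i}^2}{\theta^2L}
&\le\frac{Z_i^2}{b_i}+\int_N^{N+i}\dot a^2\,dt+\int_{-x_i^-}^0\dot a^2\,dt\\
&=E_{N+i}+\frac{Z_i^2}{b_i}-\sum_{j=1}^N(1-\chi_{ij})v_j^2 .
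\end{align*}
Suppose that positive weights $\phi_0\le\dots\le\phi_N$ and $\psi_1,\dots,\psi_N$ satisfy, for all $i$ and $j$,
\begin{align}
\sum_{j=1}^N(\rho+\chi_{ij})\psi_j&\le b_i\phi_i,\label{eq:R}\\
\sum_{i=0}^N(\rho+\chi_{ij})\phi_i&\le\psi_j\sum_{i=0}^N(1-\chi_{ij}).\label{eq:C}
\end{align}
Cauchy--Schwarz and \eqref{eq:R} give $Z_i^2/b_i\le\phi_i\sum_j(\rho+\chi_{ij})v_j^2/\psi_j$. Hence
\[
\frac{w_{N+i}^2}{\theta^2L}-E_{N+i}\le\sum_{j=1}^N\Big[(\rho+\chi_{ij})\frac{\phi_i}{\psi_j}-1+\chi_{ij}\Big]v_j^2 .
\]
For fixed $j$, the bracket is nondecreasing in $i$, and its sum over $0\le i\le N$ is nonpositive by \eqref{eq:C}. Its sum over $0\le i\le\ell$ is therefore nonpositive too. This proves \eqref{eq:run}, once the weights are found.

\subsubsection{Choice of the Weights}
Put $K=(N+1)/2$, $\Lambda=2+\frac52\rho$ and $\psi(t)=\Lambda/t-t/2$. Choose
\begin{gather*}
\phi_i=\max\Big\{1,\frac{i+1/2}{K}\Big\}=1+\frac{x_i^+}{K},\\
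\psi_j=\psi(t_j),\qquad t_j=\min\Big\{2,1+\frac{j-1/2}{K}\Big\}.
\end{gather*}
Note that $\psi_j\ge\psi(2)=\frac54\rho>0$.

The number $\chi_{ij}$ is the length of $[i,i+1]\cap[Kt_j,2K]$. Thus $\sum_i(1-\chi_{ij})=Kt_j$. When this intersection has positive length, the mean of $x/K$ over it is at least $\phi_i$. Therefore
\[
\sum_i\chi_{ij}\phi_i\le\int_{Kt_j}^{2K}\frac xK\,dx=K\Big(2-\frac{t_j^2}{2}\Big).
\]
By convexity, $\sum_i\phi_i\le\int_0^{2K}\max\{1,x/K\}\,dx=\frac52K$. The left side of \eqref{eq:C} is consequently at most $K(\Lambda-t_j^2/2)=Kt_j\psi_j$, which is the right side.

\subsubsection{Verification of \eqref{eq:R}}
Let $\varepsilon=1/K$ and
\[
\Psi(t)=\int_1^t\psi(x)\,dx=\Lambda\ln t-\frac{t^2-1}{4}.
\]
The function $x\mapsto\psi(\min\{2,1+x/K\})$ is convex and nonincreasing, and it takes the value $\psi_j$ at $j-\frac12$. So $\psi_j$ is at most its mean over any interval $[j-1,j-1+\chi]$ with $0<\chi\le1$. Since $x_i^+<K\le N$, it follows that
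\begin{align*}
\sum_j\chi_{ij}\psi_j&\le K\Psi(\phi_i),\\
\rho\sum_j\psi_j&\le K\rho\big(\Psi(2)+\tfrac54\rho(1-\varepsilon)\big)\le K\Gamma ,
\end{align*}
where $\Psi(2)\le0.64+1.73\rho$ was used and
\[
\Gamma=0.64\rho+(2.98-1.25\varepsilon)\rho^2 .
\]
It remains to show $\Gamma+\Psi(\phi_i)\le\varepsilon b_i\phi_i$. The decimal coefficients in the identities below are exact.

If $x_i\le0$, then $\phi_i=1$ and $b_i=N+(1-\rho^2)i$, so that $\varepsilon b_i\ge2-\varepsilon$. The claim follows from
\begin{multline*}
(N+1)(7N+1)^2(2-\varepsilon-\Gamma)\\
=1.1N^3+24.68N^2+5.74N+0.16>0 .
\end{multline*}

If $x_i>0$, then $t=\phi_i$ lies in $[1,2-\varepsilon/2]$ and $\varepsilon b_i=3-\frac32\varepsilon-\rho^2(t-\frac\varepsilon2)$. The tangent of slope $0.57$ gives $\ln t\le0.57t-0.437$. It thus suffices that
\begin{multline*}
\Phi(t)=t\Big(3-\frac{3\varepsilon}{2}-\rho^2\Big(t-\frac\varepsilon2\Big)\Big)+\frac{t^2-1}{4}\\
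-\Lambda(0.57t-0.437)-\Gamma
\end{multline*}
is nonnegative on this interval. Since $\rho\ge\frac12$, the quadratic $\Phi$ is concave, and only the endpoints have to be checked:
\begin{multline*}
(N+1)(7N+1)^2\,\Phi(1)\\
=0.4285N^3+20.9495N^2+2.7475N+0.2265,
\end{multline*}
\begin{multline*}
(N+1)^2(7N+1)^2\,\Phi(2-\varepsilon/2)=2.759N+0.2265\\
+N^2\big(3.4435N^2-15.467N+28.622\big).
\end{multline*}
Both are positive, as the last bracket has a negative discriminant. This proves \eqref{eq:R} and case (b).

\subsection{Both Protocols with Losses}

Now $\theta=\frac12$. If $q=0$, then \eqref{eq:point} holds at every instant and nothing more is needed. Let $q\ge1$, so that $n\ge2$. Each age $L+x$ above $L$ will be paired with the age $L-x$ in the same run. As in averaging theory, the zero-mean part of the resulting error is then written as a difference.

\subsubsection{Decomposition}
Consider a run that uses packet $s$ and ends with the age $L+X$, where $X>0$. Since $X\le q/2$, we have $L-X\ge N$. The run therefore contains the \emph{block} of instants
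\[
k=s+L+x,\qquad x=-X,-X+1,\dots,X ,
\]
whose length is $\nu=2X+1\le n$. Put $r_k=a_s-a(s+x)$ on each block, $r_k=0$ elsewhere, and $w^0=w-r$. On blocks, $w_k^0=\frac12(a(k-L)-a_k)$. At all other instants $k\le T$, the age is at most $L$. In both cases $(w_k^0)^2\le LE_k/4$, and so
\[
\|w^0\|_T\le\tfrac L2\|v\|_T .
\]

The intervals $[s-X,s+X]$ of different blocks are disjoint and lie to the left of $T-L$. Moreover, for integers $i$ with $|i|<X$,
\begin{equation}\label{eq:pi}
\sigma_i:=\sum_{x>0}(x-|i|)^+\le\frac{(\nu-2|i|)^2}{8},
\end{equation}
where $x$ runs through the positive values in the block. By Cauchy--Schwarz, the sum of $r_k^2$ over a block is at most $\sigma_0\int_{s-X}^{s+X}\dot a^2\,dt$. Hence $\|r\|_T\le n\|v\|_T/\sqrt8$. As $L/2\ge n/4$, we may take
\[
\kappa_3=(1+\sqrt2)L/2 .
\]
Let $w^1$ equal the mean of $r$ on each block and zero elsewhere, and let $g_k=\sum_{j\le k}(r_j-w_j^1)$. Then $w=w^0+w^1+\nabla g$.

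\subsubsection{The Block Means}
For $x>0$,
\[
a(s+x)+a(s-x)-2a_s=\sum_i(x-|i|)^+(\nabla v)_{s+i+1}.
\]
The mean of $r$ on the block is thus $-\nu^{-1}\sum_{|i|<X}\sigma_i(\nabla v)_{s+i+1}$. By convexity,
\[
\sum_{1\le i<X}(\nu-2i)^4\le\int_{1/2}^{\nu/2}(\nu-2t)^4\,dt=\frac{(\nu-1)^5}{10}.
\]
Together with \eqref{eq:pi}, this gives
\[
\frac1\nu\sum_{|i|<X}\sigma_i^2\le\frac{5\nu^4+(\nu-1)^5}{320\,\nu}\le\frac{(\nu^2+5)^2}{320}.
\]
Applying Cauchy--Schwarz on each block and summing, we obtain $\|w^1\|_T\le\kappa_2\|\nabla v\|_T$ with $\kappa_2=(n^2+5)/\sqrt{320}$.

\subsubsection{The Zero-Mean Part}
The sequence $g$ vanishes outside the blocks and at the last instant of each block. At the other $\nu-1$ instants of a block,
\[
2g_k-g_{k+1}-g_{k-1}=r_k-r_{k+1}=(D_Lv)_{k+1}.
\]
The smallest eigenvalue of this second difference matrix is $4\sin^2(\pi/(2\nu))$. Since $\|D_L\|_\infty=1$ and $1/\sin^2t\le1+1/t^2$ on $(0,\pi/2]$, we get $\|g\|_T\le\kappa_1\|v\|_T$ with $\kappa_1=n^2/\pi^2+\frac14$. Finally, for $\alpha=L/2$ and $n\ge2$,
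\[
\kappa_1+\frac{\kappa_2\kappa_3}{\alpha}\le0.237n^2+0.925\le\frac{(n+1)^2}{4}.
\]
Theorem~\ref{th:sgt} now proves case (c).

\section{Proof of Theorem~\ref{th:conv}}\label{app:conv}

\subsection{Sufficiency of \eqref{eq:iff}}

Let $H_0=(1+D_L)/2$. Comparing values and first derivatives at $z=1$ gives
\[
H=H_0+(L/2-m)\nabla+\nabla^2Y
\]
with a stable $Y$. In the decomposition found above for $H_0$, subtract $(L/2-m)v$ from $w^0$ and $Yv$ from $g$. This yields a decomposition for $H$ with finite $\kappa_1,\kappa_2,\kappa_3$ and
\[
\alpha=L/2+|L/2-m|=\max\{m,L-m\}.
\]
Theorem~\ref{th:sgt} applies, and increasing $\alpha$ preserves validity.

\subsection{Necessity of \eqref{eq:iff}}

Let \eqref{eq:iff} fail, and let $\beta$ be arbitrary. If $\alpha<L-m$, take the sawtooth pattern, $\varsigma=1$ and a number $\eta$ with $\max\{0,m+\alpha\}<\eta<L$. Otherwise $\alpha<m$; then take the zero pattern, $\varsigma=-1$ and $0<\eta<m-\alpha$. With $\bar d$ the mean age of the pattern, both choices give
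\begin{equation}\label{eq:signs}
\zeta:=\varsigma(\eta-m)>\alpha,\qquad\varsigma(\eta-\bar d)<0 .
\end{equation}
Put $F=z^{-\underline\tau_N}\big(1+(\eta+\underline\tau_N)\nabla\big)$, so that $F(1)=1$ and $F'(1)=\eta$. For small $\lambda>0$, let $R=1$ and $P=z^{\underline\tau_N}G$, where
\[
G=\frac{\varsigma\lambda F}{z-2+z^{-1}+(1-\varsigma)\lambda}.
\]
This plant is strictly proper.

\subsubsection{The Criterion Holds}
We have $M=-\varsigma\lambda F\nabla/\Xi$ with
\[
\Xi=z-2+z^{-1}+\lambda W,\qquad W=1-\varsigma+\varsigma FH ,
\]
where $W(1)=1$ and $W'(1)=\zeta$. As $\lambda\to0$, all but two poles of the nominal loop tend to $0$ or to poles of $H$. The other two are $e^\xi$ with
\[
\xi=\pm\mathrm j\sqrt\lambda-\zeta\lambda/2+O(\lambda^{3/2}).
\]
The nominal loop is therefore internally stable for small $\lambda$.

Let $z=e^{\mathrm j\omega}$. For $0<\omega\le\lambda^{1/4}$, we have $|\Xi|\ge\lambda|\operatorname{Im}W|=\lambda\omega(\zeta+o(1))$. Hence $|M|\le1/\zeta+o(1)$ and $|\nabla M|=o(1)$ there. For $\lambda^{1/4}\le\omega\le\pi$, we have $|\Xi|\ge|\nabla|^2/2$ and hence $|M|=O(\lambda^{3/4})$. The left side of \eqref{eq:crit} is thus at most $\alpha/\zeta+o(1)$, which is below $1$ for small $\lambda$.

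\subsubsection{The Loop Is Unstable}
Without inputs, the loop obeys
\begin{equation}\label{eq:rec}
(\nabla v)_{k+1}=-\lambda\big((1-\varsigma)a_k+\varsigma(Fc)_k\big).
\end{equation}
Take as state the pair $(a_k,v_k)$, followed by sufficiently many second differences $(\nabla v)_k,(\nabla v)_{k-1},\dots$ Up to a linear combination of these second differences, the bracket in \eqref{eq:rec} equals $a_k+\zeta_kv_k$ with $\zeta_k=\varsigma(\eta-(Fd)_k)$.

The transition matrix therefore has off-diagonal blocks of order $\lambda$, a lower diagonal block that is nilpotent for $\lambda=0$, and the upper diagonal block
\[
A_k=\begin{pmatrix}1-\lambda&1-\lambda\zeta_k\\-\lambda&1-\lambda\zeta_k\end{pmatrix},\qquad\det A_k=1-\lambda\zeta_k .
\]
The product over one period has the same structure, with upper block $A_n\cdots A_1+O(\lambda^2)$. For $\lambda=0$, its diagonal blocks have the disjoint spectra $\{1\}$ and $\{0\}$. By the implicit function theorem, it has an invariant plane that is the graph of a matrix of order $\lambda$ over the first two coordinates. On this plane it acts as $A_n\cdots A_1+O(\lambda^2)$, with determinant
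\[
1-\lambda n\varsigma(\eta-\bar d)+O(\lambda^2).
\]
By \eqref{eq:signs}, this exceeds $1$ for small $\lambda$. Hence \eqref{eq:rec} has an unbounded real solution.

Set this solution to zero before some large instant. This leaves a finitely supported residual in \eqref{eq:rec}, and an input $\delta_2$ adds $\varsigma\lambda F\delta_2$ to the right side. Since $\eta>0$, the filter $F$ is a delay times a filter with a stable inverse. The residual is thus produced by some $\delta_2\in\ell_2$, and the loop is not finite gain $\ell_2$ stable. This completes part (a).

\subsection{Criteria with $\beta=0$}

Fix the zero pattern or the sawtooth pattern. The error is $w=\Delta v$, where
\[
(\Delta v)_k=\Big(\frac{1-H}{\nabla}\,v\Big)_k-\sum_{k-d_k<j\le k}v_j .
\]
The filter $(1-H)/\nabla$ is stable with dc-gain $m$, so $\Delta$ also acts on bounded two-sided sequences. For a multiple $S$ of $n$, let $\gamma_S$ be its Euclidean operator norm on the $S$-dimensional space of real sequences with $v_{k+S}=-v_k$. We claim that
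\begin{equation}\label{eq:claim}
(H,\alpha,0)\text{ valid}\quad\Longrightarrow\quad\alpha\ge\gamma_S .
\end{equation}
For a general time-varying operator, a large gain need not allow destabilization by a time-invariant loop. Here it does, owing to a time reversal symmetry.

\subsubsection{Symmetry}
For the sawtooth pattern, $k-d_k<j\le k$ holds exactly when $j\le k$ and $[j,k-N]$ contains no multiple of $n$. This condition is invariant under $(k,j)\mapsto(N-j,N-k)$, and so is every Toeplitz matrix. For both patterns, $J\Delta$ is therefore symmetric on the above space, where $(Jv)_k=v_{N-k}$. Since $J$ is an isometric involution, there is a real $v^\circ\ne0$ in this space with
\[
w^\circ:=\Delta v^\circ=\pm\gamma_SJv^\circ .
\]
Expand both sequences in the modes $z_l^k$, where $z_1,\dots,z_S$ are the roots of $z^S=-1$. Reversing a real sequence preserves the moduli of its coefficients. Suppose that $\alpha<\gamma_S$. Then the coefficients are related by $\hat v_l=\varrho_l\hat w_l$, with conjugate symmetric numbers $\varrho_l$ of modulus at most $1/\gamma_S$.

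\subsubsection{A Destabilizing Loop}
For a multiple $Q$ of $2S$, define
\[
M(z)=\sum_{l=1}^S\frac{\varrho_l}{Q}\sum_{i=\underline\tau_N+1}^{\underline\tau_N+Q}\Big(\frac{z_l}{z}\Big)^i .
\]
This is a real FIR filter with $M(z_l)=\varrho_l$ and $M(1)=0$. At any point of the unit circle, the term of a nearest $z_l$ is at most $1/\gamma_S$ in modulus, and the other terms are uniformly $O(1/Q)$. Hence $\alpha\|M\|_\infty<1$ for large $Q$.

Let $B=-M/\nabla$, which is again FIR. Take the strictly proper plant $P=z^{\underline\tau_N}B$ and the predictor $R=1/(1-BH)$. Since $B$ and $H$ are stable, the nominal loop is internally stable. Moreover, $G/(1+GH)=B$, so that \eqref{eq:M} is the filter just defined. For $\delta_1=0$, the networked loop reads $v=M(w-\delta_2)$, $w=\Delta v$.

Let $\tilde w$ be $w^\circ$ restricted to $k\ge0$, and put $v=M\tilde w$ and $\delta_2=\Delta v-\tilde w$. These signals solve the loop equations. We have $v_k=v_k^\circ$ for all large $k$, so $\delta_2$ decays exponentially while $v\notin\ell_2$. The loop is unstable, which proves \eqref{eq:claim}.

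\subsubsection{Parts (b) and (c)}
Take $v_1=\dots=v_S=1$ and let $S\to\infty$. This shows that $\liminf\gamma_S^2$ is at least the mean of $(m-d_k)^2$. By \eqref{eq:claim}, the two patterns give
\[
\alpha\ge|m|,\qquad\alpha^2\ge(L-m)^2+V,\qquad V=\frac{q(q+2)}{12}.
\]
If $\alpha\ge L$, then \eqref{eq:low} holds because $V\le L^2$. Otherwise $L-m\ge L-\alpha>0$, so $\alpha^2\ge(L-\alpha)^2+V$, which is \eqref{eq:low}.

For part (c), use the sawtooth pattern with $N=3$, $H=z^{-2}$ and $S=4$. Then
\[
w_{i+2}=a_0-a_i=-(v_1+\dots+v_i),\qquad i=1,\dots,4 ,
\]
which is a sampling error of the type studied in \cite{Wildhagen}. The input $(3,3,2,1)$ produces $-(3,6,8,9)$. Hence $\gamma_4^2\ge190/23$, and \eqref{eq:claim} completes the proof.

\end{document}
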